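# When Transfer-based Priors Slow Down Ray Search: Exact Local Rates of Hard-label Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray-search attacks minimize the distance from a benign image to the adversarial region using only predicted labels. Prior-OPT adds surrogate gradients to the Sign-OPT gradient estimator, and it is justified by a higher cosine similarity to the true gradient. In this paper, we ask whether these priors can make the attack converge more slowly. We determine the local convergence rates of Sign-OPT, Prior-Sign-OPT and Prior-OPT in high dimension, including the leading constants, and find a sharp threshold. Let $r$ be the largest curvature of the objective along the priors divided by its mean curvature. If $r\le2$, the three rates agree. If $r>2$, the line search drives Prior-OPT into a persistent oscillation. Its squared cosine similarity is then $2-2/r$ times that of Sign-OPT, yet it converges strictly more slowly. On a boundary that is flat on average, the slowdown is exactly $r^2/(4(r-1))$. Even an arbitrarily accurate copy of the target model can be a harmful surrogate. Finally, we prove that a simple gate removes the slowdown without additional queries.

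## 1 Introduction

A hard-label attack seeks a small adversarial perturbation while observing only the top-1 label of the target model. Ray-search methods minimize $g(\theta)$, the distance from the benign image to the adversarial region along the direction $\theta$. Sign-OPT (Cheng et al., 2020) estimates $\nabla g$ from the signs of $q$ random directional derivatives and then performs a line search.

Ma et al. (2025) add the gradients of surrogate models as priors. Their Prior-Sign-OPT gives each prior a sign, while their Prior-OPT spends extra queries to measure the coefficient of each prior. They compute the expected squared cosine similarity of each estimator to the true gradient, and show that very weak priors suffice for Prior-OPT to exceed Sign-OPT in this metric.

However, their own experiments contain a reversal. In targeted attacks on ViT with 20,000 queries, the mean distortion is 8.267 for Sign-OPT, 11.070 for Prior-OPT with one prior, and 12.650 with two priors. Prior-Sign-OPT suffers no such loss. The authors suggest the cost of binary search as an explanation for the gap between their two methods. This raises a question: *even if the prior coefficients were free, could using them slow the attack down?*

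We show that they can, and we determine when and by how much. The quality of a prior along the trajectory is produced by the algorithm itself. The random part of the estimator calls for a long step. If the objective is strongly curved along a prior, that step overshoots and creates a new gradient component along the prior. Prior-OPT measures this component, which raises its cosine similarity, and shortens the next step. The process settles at a step size at which the component flips sign without shrinking.

Our contributions are as follows.

1. **Exact local rates.** We derive matching upper and lower bounds on the almost-sure rates of the three methods, for any fixed number of priors and a general limiting curvature spectrum. To our knowledge, earlier convergence analyses of these methods give only one-sided guarantees.
2. **A sharp threshold.** Prior-OPT is slower than Sign-OPT exactly when $r>2$. This is also exactly when it keeps a leading-order advantage in cosine similarity.
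3. **A remedy without extra queries.** A gated estimator retains at least half of Prior-OPT's squared cosine similarity at every point and recovers the rate of Sign-OPT.

## 2 Related Work

Prior-guided estimators based on subspace projection were studied by Meier et al. (2019) and Cheng et al. (2021). The latter prove convergence bounds that improve with the squared cosine similarity, so adding a prior never worsens their guarantee per iteration. Ma et al. (2025) bring this approach to hard-label attacks, and Xu et al. (2026) add momentum. The convergence bounds in this line of work use one smoothness constant for all directions. They therefore cannot see the effect studied here, and our results do not contradict them.

The dynamics of line search have a long history. Akaike (1959) used a monotone quantity to prove that steepest descent zigzags. Our Lemma B.1 is inspired by his argument, although our map requires a different Lyapunov function. Stich et al. (2016) give trace-dependent rates for random line search. Rate equations similar to Eq. (4) appear for stochastic gradient descent (SGD) in Paquette et al. (2021). Collins-Woodfin et al. (2024) show that an idealized line search for SGD can be arbitrarily slower than a tuned constant step. Their slowdown comes from the bulk of the spectrum, whereas ours can be caused by a single direction.

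The stability limit $2/\lambda$ for a direction of curvature $\lambda$ underlies the edge of stability (Cohen et al., 2021), which Song et al. (2026) study for zeroth-order methods. Song et al. (2025) observe that the alignment of SGD with sharp directions need not contribute to progress. We prove a related effect for transfer-based priors.

## 3 The Proposed Analysis

### 3.1 The Ray Search Procedure

For a benign image $\mathbf x\in\mathbb R^d$, let
$$g(\theta)=\inf\{\lambda>0:\ \mathbf x+\lambda\theta/\|\theta\|\text{ is adversarial}\}.$$
We write $\bar y=y/\|y\|$. At a unit vector $\theta$, let $p_1,\dots,p_s$ be the orthonormalized gradients of the ray objectives of $s$ surrogate models. These gradients and $\nabla g$ are orthogonal to $\theta$. Set
$$m=q-s,\qquad n=d-1-s,\qquad \varepsilon=\frac{2m}{\pi n}.$$
Let $u_1,\dots,u_m$ be a uniformly random orthonormal set orthogonal to $\theta$ and the priors. Decompose $\nabla g(\theta)=a+b$, where $a$ is the projection onto the span of the priors, and define
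$$u=\frac1{\sqrt m}\sum_{i=1}^m\operatorname{sign}(b^\top u_i)\,u_i,\qquad \beta=b^\top u,\qquad \tilde p=\sum_{i=1}^s\operatorname{sign}(a^\top p_i)\,p_i.$$
As in the analysis of Ma et al. (2025), finite differences are replaced by directional derivatives. Up to positive factors, the estimators are
$$v=\begin{cases}\beta u\quad(\text{with }s=0)&\text{Sign-OPT},\\ u+\tilde p/\sqrt m&\text{Prior-Sign-OPT},\\ a+\beta u&\text{Prior-OPT}.\end{cases}\tag{1}$$
The update is $\theta_{t+1}=\overline{\theta_t-\eta_t^*v_t}$. The line search returns the first local minimizer $\eta^*_t>0$ along the line, up to a relative error that tends to zero uniformly as $d\to\infty$. We denote by $\gamma$ and $\alpha_i$ the cosine similarities of $v$ and $p_i$ to $\nabla g$.

**Assumption 3.1.** We consider a sequence of problems with $d\to\infty$, $s$ fixed, $q/\ln d\to\infty$ and $q/d\to0$. For Prior-Sign-OPT only, we also require $q^2/d\to0$.

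- **(a)** The function $g$ is $C^2$ near a local minimizer $\theta^*$ with value $g^*$. Let $H$ be its Hessian on the tangent space at $\theta^*$, with $g$ scaled so that the mean eigenvalue of $H$ is $1$. All eigenvalues lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.
- **(b)** The eigenvalue distribution of $H$ converges weakly to a law $\nu$, and the smallest eigenvalue converges to $\mu=\min\operatorname{supp}\nu$.
- **(c)** The surrogate objectives are $C^1$ near $\theta^*$, and their gradients at $\theta^*$ span an $s$-dimensional space $S$. The matrix $\Lambda=(p_i^\top Hp_j)_{i,j}$ at $\theta^*$ converges to a matrix $\Lambda_\infty$ with largest eigenvalue $r$.
- **(d)** Every unit vector $p\in S$ satisfies $\operatorname{dist}(Hp,S)\ge1/d$.

Condition (b) excludes isolated eigenvalues below the bulk. Condition (c) excludes a surrogate whose optimum coincides with that of the target. Condition (d) is a weak nondegeneracy requirement.

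### 3.2 The Convergence of Ray Search with Priors

We first describe the state into which Prior-OPT settles. Define
$$\eta=\begin{cases}1&\text{for Sign-OPT and Prior-Sign-OPT},\\ \min\{1,2/r\}&\text{for Prior-OPT}.\end{cases}\tag{2}$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds, and fix $\delta>0$. There is a constant $C$ such that, for all large $d$, the following holds for Sign-OPT and Prior-OPT from every $\theta_0\ne\theta^*$ in a neighborhood of $\theta^*$. With probability at least $1-d^{-10}$, at all but $C\ln^2d$ of the first $d^2$ iterations, the quantities*
$$\eta_t^*,\qquad \frac{\sum_i\alpha_i^2}{\varepsilon},\qquad \frac{\gamma^2}{\varepsilon},\qquad \frac{g(\theta_t)-g(\theta_{t+1})}{\varepsilon\|\nabla g(\theta_t)\|^2/2}\tag{3}$$
*are within $\delta$ of $\eta$, $1-\eta$, $2-\eta$ and $\eta(2-\eta)$, respectively.*

The proof is in Appendix C. Suppose $r>2$ and put $x=1-2/r$. The priors multiply the squared cosine similarity by $1+x$, and they multiply the progress of a step by $1-x^2$. The criterion $\sum_i\alpha_i^2>2s/(\pi d)$ of Ma et al. (2025) holds by a diverging factor of about $xq/s$.

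To state the long-run rate, define for $0<\eta\le1$
$$\rho(\eta)=\sup\left\{y<2\eta\mu:\ \int\frac{\eta^2\lambda^2}{2\eta\lambda-y}\,d\nu(\lambda)\le1\right\}.\tag{4}$$

**Proposition 3.3.** *The function $\rho$ is strictly increasing on $(0,1]$, and $\mu\eta(2-\eta)\le\rho(\eta)\le2\mu\eta$. If $\nu$ is the point mass at $1$, then $\rho(\eta)=\eta(2-\eta)$.*

**Theorem 3.4.** *Suppose Assumption 3.1 holds, and fix $\delta>0$. For all large $d$, there is a neighborhood of $\theta^*$ with the following property. For each method in Eq. (1) and every $\theta_0\ne\theta^*$ in this neighborhood, almost surely $\theta_t\to\theta^*$, and every limit point of*
$$-\frac1t\ln\big(g(\theta_t)-g^*\big)\qquad(t\to\infty)$$
*lies between $\frac{2q}{\pi d}(\rho(\eta)-\delta)$ and $\frac{2q}{\pi d}(\rho(\eta)+\delta)$, with $\eta$ given by Eq. (2).*

Both proofs are in Appendix D. When $r>2$, the ratio of Sign-OPT's rate to Prior-OPT's rate is strictly greater than $1$ and satisfies
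$$\frac r4\le\frac{\rho(1)}{\rho(2/r)}\le\frac{r^2}{2(r-1)}.$$
This comparison counts iterations, so it charges nothing for the extra binary searches. Moreover, $r$ cannot decrease when a surrogate is added. Under Assumption 3.1, further priors can therefore only preserve or lower the leading-order local rate of Prior-OPT.

### 3.3 Gated-Prior-OPT

In the oscillating state, $\|a\|^2/\beta^2$ is close to $1-2/r$, which is below $1$ for every $r$. We therefore use the priors only when their measured contribution exceeds that of the random directions:
$$v=\begin{cases}a+\beta u&\text{if }\|a\|>\beta,\\ \beta u&\text{otherwise}.\end{cases}\tag{5}$$
Prior-OPT already measures $a$ and $\beta$, so the gate needs neither extra queries nor curvature information.

**Theorem 3.5.** *At every point and for every draw of the random directions, the estimator in Eq. (5) has at least half the squared cosine similarity of Prior-OPT. Theorem 3.4 holds for this estimator with $\eta=1$, whatever the value of $r$.*

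The proof is in Appendices C.2 and D.

## 4 Understanding the Threshold

**Boundaries that are flat on average.** Near the optimal adversarial example, write the boundary as a graph of height $g^*+\frac12y^\top Ky+o(\|y\|^2)$ in the direction $\theta^*$, in the original units. Expanding the distance to $\mathbf x$ shows that $H$ is proportional to $I+g^*K$. If $K\succeq0$ and the mean eigenvalue of $g^*K$ tends to zero, then $\nu$ is the point mass at $1$. For $r>2$, the slowdown is then exactly
$$\frac{\rho(1)}{\rho(2/r)}=\frac{r^2}{4(r-1)}.$$

For example, take the adversarial region $\{\mathbf x+y:\ y_0\ge1+\frac k2y_1^2\}$ and a linear surrogate with normal $e_0+\vartheta(e_1+e_2)$, where $\vartheta\ne0$. Here $\theta^*=e_0$ and $p_1=\pm(e_1+e_2)/\sqrt2$. Thus $r=1+k/2$ and $\operatorname{dist}(Hp_1,S)\to k/2$. For $k>2$, the slowdown is $(k+2)^2/(8k)$. It is unbounded in $k$, although the boundary is curved in only one direction.

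**Almost perfect surrogates.** Harmful priors need not be chosen adversarially. A small random error in the surrogate produces a prior that favors strongly curved directions. Let $\nu_j=\int\lambda^jd\nu$.

**Corollary 4.1.** *Assume conditions (a) and (b), with $\nu$ not a point mass. Let the surrogate objective be $g(R\theta)$, where $R$ rotates $\theta^*$ towards a uniformly random tangent direction by any sufficiently small nonzero angle. Then, almost surely, (c) and (d) hold for large $d$, with*
$$r=\nu_3/\nu_2\ge1+\operatorname{Var}(\nu).$$
*In particular, this surrogate slows Prior-OPT down whenever $\operatorname{Var}(\nu)>1$.*

The proof is in Appendix E.

**Comparison with reported results.** The following mean $\ell_2$ distortions for targeted attacks on ViT are taken from Table 1 of Ma et al. (2025).

| Method | Priors | 1K queries | 20K queries |
|---|---|---|---|
| Sign-OPT | 0 | 55.941 | 8.267 |
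| Prior-OPT | 1 | 54.348 | 11.070 |
| Prior-OPT | 2 | 53.369 | 12.650 |
| Prior-Sign-OPT | 1 | 55.095 | 8.048 |
| Prior-Sign-OPT | 2 | 53.925 | 7.544 |

Prior-Sign-OPT keeps its early lead. Prior-OPT loses its lead, and loses more with a second prior. This pattern is consistent with Theorem 3.4. We have run no experiments, however, and do not claim to have identified its cause. Our results are local and asymptotic, the neighborhood may depend on $d$, and the reported attacks also incur finite-difference errors and extra query costs.

## 5 Conclusion

We determined the local rates of three ray-search attacks in high dimension. Transfer-based priors slow Prior-OPT down exactly when the curvature along their span exceeds twice the mean curvature. In that regime, its higher cosine similarity is a symptom of overshooting. Comparing two quantities that the attack already measures restores the rate of Sign-OPT, while leaving the update unchanged whenever the priors dominate.

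## References

- H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 1959.
- M. Cheng, S. Singh, P. Chen, P.-Y. Chen, S. Liu, C.-J. Hsieh. Sign-OPT: A query-efficient hard-label adversarial attack. *ICLR*, 2020.
- S. Cheng, G. Wu, J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. *NeurIPS*, 2021.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. W. Mackenzie, E. Paquette, C. Paquette. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585, 2024.
- C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
- C. Ma, X. Xu, S. Cheng, Q. Xuan. Boosting ray search procedure of hard-label attacks with transfer-based priors. *ICLR*, 2025.
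- F. Meier, A. Mujika, M. Gauy, A. Steger. Improving gradient estimation in evolutionary strategies with past descent directions. arXiv preprint, 2019.
- C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. *COLT*, 2021.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- M. Song, K. Ahn, C. Yun. Does SGD really happen in tiny subspaces? *ICLR*, 2025.
- M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
- S. Stich, C. Müller, B. Gärtner. Variable metric random pursuit. *Math. Program.*, 2016.
- X. Xu, S. Cheng, D. Xu, Q. Xuan, C. Ma. Improving the convergence rate of ray search optimization for query-efficient hard-label attacks. *AAAI*, 2026. arXiv:2512.21241.

# Appendix

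Throughout, $d$ is large, and $c,C>0$ are constants independent of $d$ that may change between lines. Asymptotic estimates are uniform in the iteration and the starting point. A prime denotes the next iterate, and $\mathcal F_t$ is the history before step $t$. We set $N=d^2$ and $\omega=d^{-10}$.

## A Local Recursion and Random Directions

### A.1 Reduction to a Fixed Tangent Space

By condition (c), the frame $(\theta,p_1,\dots,p_s)$ is continuous at $\theta^*$. Choose rotations that carry this frame to the frame at $\theta^*$ and tend to the identity as $\theta\to\theta^*$. We apply them to all tangent vectors, and denote the rotated gradient by $G=a+b$.

For fixed $d$, the Hessian of $g$ is continuous and equals $H\oplus0$ at $\theta^*$. Taylor's formula therefore gives, in a sufficiently small neighborhood,
$$G'=G-\eta^*Hv+O(\omega\|G\|),\qquad \eta^*=(1+o(1))\frac{G^\top v}{v^\top Hv},\tag{6}$$
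$$g(\theta)-g(\theta')=(1+o(1))\frac{(G^\top v)^2}{2v^\top Hv},\qquad c\|G\|^2\le g(\theta)-g^*\le C\|G\|^2.\tag{7}$$
Steps have length $O(\|G\|)$ and decrease $g$. Hence a small local sublevel set is invariant, and we take it as our neighborhood.

Split the tangent space as $S\oplus S^\perp$ and write
$$H=\begin{pmatrix}\Lambda&B^\top\\B&D\end{pmatrix},\qquad M=D-B\Lambda^{-1}B^\top,\qquad w=b-B\Lambda^{-1}a.$$
For Sign-OPT, $M=D=H$ and $w=G$. Condition (d) reads $\|Bp\|\ge\|p\|/d$.

Since $M^{-1}$ is a principal block of $H^{-1}$, the spectrum of $M$ lies in $[\lambda_{\min}(H),\kappa]$. By interlacing, its eigenvalue distribution tends to $\nu$. Also, $\operatorname{tr}D/n\to1$.

Let $\tau$ be the coefficient of $u$ in $\eta^*v$. For all four methods, Eq. (6) gives $\tau\ge c\beta$ and
$$w'=w-\tau Mu+O(\omega\|G\|).\tag{8}$$
Except for Prior-Sign-OPT, $G^\top v=\|v\|^2$, so $\eta^*\in[c,C]$ and $\tau=\eta^*\beta$.

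### A.2 The Sign-based Direction

If $b=0$, we choose any unit vector $\bar b\in S^\perp$ and break ties using $\operatorname{sign}(\bar b^\top u_i)$. By rotational invariance, conditionally on the past,
$$u=\chi\bar b+\sqrt{1-\chi^2}\,\xi,\qquad \chi\overset{d}=\frac{\sum_{i\le m}|Z_i|}{\sqrt m\,\|Z\|},\qquad Z\sim\mathcal N(0,I_n).$$
Here $\xi$ is independent of $\chi$ and uniform on the unit sphere of $S^\perp\cap\bar b^\perp$. Note that $\beta=\chi\|b\|$.

**Lemma A.1.** *Let $y\in S^\perp$ and a symmetric matrix $A$ on $S^\perp$ be determined by the past. The following hold conditionally on the past.*

1. *With probability $1-O(d^{-20})$,*
$$\chi=(1+o(1))\sqrt\varepsilon,\qquad y^\top u=\sqrt\varepsilon\,\big(y^\top\bar b+o(\|y\|)\big),\qquad u^\top Au=\tfrac1n\operatorname{tr}A+o(\|A\|).$$
2. *For unit $y$, the variable $\zeta=\sqrt{n/\varepsilon}\;y^\top(\chi u-\varepsilon\bar b)$ satisfies $\mathbb E|\zeta|\le C$. For each fixed $L_0$, the probability that $|\zeta|\ge L_0$ is bounded below by a positive constant for large $d$.*
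3. *For unit $y\perp\bar b$, we have $\mathbb E\ln^2(\chi|y^\top u|)\le C\ln^2d$.*

*Proof.* (1) With the stated probability, Gaussian concentration gives $\chi/\sqrt\varepsilon=1+O(\sqrt{\ln d/m})$. Concentration of Lipschitz functions on the sphere gives
$$y^\top\xi=O\big(\|y\|\sqrt{\ln d/n}\big),\qquad \xi^\top A\xi=\tfrac1n\operatorname{tr}A+O\big(\|A\|\sqrt{\ln d/n}\big).$$
The claim follows from $\ln d/n=o(\varepsilon)$ and $\varepsilon\to0$.

(2) We have $\zeta=(y^\top\bar b)\zeta_1+\sqrt{1-(y^\top\bar b)^2}\,\zeta_2$, where
$$\zeta_1=\sqrt{2m/\pi}\,(\chi^2/\varepsilon-1),\qquad \zeta_2=(\chi/\sqrt\varepsilon)\sqrt{1-\chi^2}\,\sqrt n\,\xi_1,$$
and $\xi_1$ is a coordinate of $\xi$. The variable $\chi^2/\varepsilon$ is the product of $\frac\pi2(\frac1m\sum_{i\le m}|Z_i|)^2$ and $n/\|Z\|^2$. In $L^2$, these factors are $1+O(m^{-1/2})$ and $1+O(n^{-1/2})$. This bounds $\mathbb E|\zeta|$.

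Since $m\to\infty$ and $m/n\to0$, the central limit theorem shows that $(\zeta_1,\zeta_2)$ tends to a pair of independent nondegenerate Gaussians. The tail bound follows, uniformly in $y$ by compactness of the unit circle.

(3) We have $\chi|y^\top u|=\chi\sqrt{1-\chi^2}\,|y^\top\xi|$. Moreover, $\chi\ge|Z_1|/(\sqrt m\|Z\|)$ and $\sqrt{1-\chi^2}\ge|Z_n|/\|Z\|$. The logarithm of the absolute value of a coordinate of a uniform unit vector has second moment $O(\ln^2d)$. ∎

We call a step *typical* if part (1) holds for $y\in\{Bp_i,\,Mw,\,MW_\pm w\}$ and $A\in\{D,\,MW_\pm M\}$. Here $W_\pm$ are two deterministic matrices that are needed only in Appendix D. The first $N$ steps are all typical with probability $1-O(d^{-18})$. In a typical step, $\|B^\top u\|=O(\sqrt\varepsilon)$.

### A.3 Decay of the Prior Component

Let $\varsigma=1/m$ for Prior-Sign-OPT and $\varsigma=1$ otherwise. Assumption 3.1 gives $\varepsilon=o(\varsigma)$.

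**Lemma A.2.** *There is $t_0=O(\varsigma^{-1}\ln d)$ such that, as long as all steps are typical,*
$$\|w_{t_0}\|\ge d^{-2}\|G_0\|,\qquad \|a_t\|\le C\sqrt\varepsilon\,\|w_t\|\quad(t\ge t_0).$$

*Proof.* Typicality gives $|w^\top Mu|\le C\sqrt\varepsilon\|w\|$. Since $\|Mu\|\ge1/\kappa$, Young's inequality yields
$$\|w-\tau Mu\|^2\ge(1-C\varepsilon)\|w\|^2+c\tau^2.\tag{9}$$
Condition (d) gives $\|a\|\le\kappa d(\|b\|+\|w\|)$. Combining this with $\tau\ge c\sqrt\varepsilon\|b\|$ and Eqs. (8) and (9), we obtain
$$\|w_1\|\ge c\sqrt\varepsilon\,\|G_0\|/d\ge d^{-3/2}\|G_0\|.$$

Let $E(a)=a^\top\Lambda^{-1}a$. We claim that
$$E(a')\le(1-c\varsigma)E(a)+C\varsigma\beta^2+O(\omega\|G\|^2).\tag{10}$$
The remainder in Eq. (6) contributes the last term, so we omit it while checking the cases.

For Prior-OPT and its gated version, $\|a\|\le\beta$ implies $E(a')\le C\beta^2$. If $\|a\|>\beta$, then
$$a'=a-\eta^*\Lambda a+O(\beta),\qquad \eta^*a^\top\Lambda a=(1+o(1))\|a\|^2+O(\beta\|a\|).$$
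Thus $E(a')=E(a)-(1+o(1))\eta^*\|a\|^2+O(\beta\|a\|)$, and Young's inequality gives Eq. (10).

For Prior-Sign-OPT, $v^\top Hv=1+o(1)$. Writing $\|a\|_1=a^\top\tilde p$, we have
$$\tau=(1+o(1))\Big(\beta+\frac{\|a\|_1}{\sqrt m}\Big),\qquad a'=a-\frac{\tau}{\sqrt m}\big(\Lambda\tilde p+\sqrt m\,B^\top u\big).\tag{11}$$
Since $\sqrt m\|B^\top u\|=O(\sqrt{m\varepsilon})=o(1)$,
$$E(a')\le E(a)-(2-o(1))\frac{\tau\|a\|_1}{\sqrt m}+\frac{C\tau^2}m\le E(a)-\frac{\|a\|_1^2}m+\frac{C\beta^2}m.$$
This proves Eq. (10).

Put $Q_t=E(a_t)/\|w_t\|^2$. Then $Q_1\le Cd^3$, and $\beta_t^2\le C\varepsilon(1+Q_t)\|w_t\|^2$. While $Q_t\le Cd^3$, Eqs. (8)–(10) give $\|w_{t+1}\|^2\ge(1-C\varepsilon)\|w_t\|^2$ and
$$Q_{t+1}\le(1+C\varepsilon)\big[(1-c\varsigma)Q_t+C\varsigma\varepsilon(1+Q_t)\big]\le(1-c\varsigma/2)Q_t+C\varsigma\varepsilon.$$
The bound $Q_t\le Cd^3$ therefore persists, and $Q_t\le C\varepsilon$ after $t_0=O(\varsigma^{-1}\ln d)$ steps. Finally, $(1-C\varepsilon)^{t_0}=d^{-o(1)}$ gives the bound on $w_{t_0}$. ∎

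Consequently, for $t\ge t_0$ and as long as all steps are typical,
$$G=w+O(\sqrt\varepsilon\|w\|),\qquad \beta=(1+o(1))\sqrt\varepsilon\|w\|,\qquad \|w'\|=(1+O(\varepsilon))\|w\|.\tag{12}$$
We define $\eta_t=\tau_t/\beta_t$ and $z_t=a_t/(\sqrt\varepsilon\|w_t\|)\in\mathbb R^s$. Both are bounded, and $\eta_t=\eta_t^*$ except for Prior-Sign-OPT. Whenever $v=a+\beta u$, Eq. (6) becomes
$$\eta_t=h(z_t)+o(1),\qquad z_{t+1}=T(z_t)+o(1),\tag{13}$$
where
$$h(z)=\frac{1+\|z\|^2}{1+z^\top\Lambda_\infty z},\qquad T(z)=z-h(z)\Lambda_\infty z.$$

## B Dynamics of the Prior Coefficients

In this section, we write $\Lambda$ for $\Lambda_\infty$. For each eigenvalue $\lambda>2$, let
$$\mathcal E_\lambda=\{z:\ \Lambda z=\lambda z,\ \|z\|^2=1-2/\lambda\},\qquad \mathcal E=\{0\}\cup\bigcup_{\lambda>2}\mathcal E_\lambda.$$
On $\mathcal E_\lambda$, we have $h=2/\lambda$ and $T(z)=-z$.

**Lemma B.1.** *If $\Lambda\succ I$, there is a continuous function $\mathcal L:\mathbb R^s\to(0,1]$ with the following properties.*

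1. *If $\mathcal L(z)<1$, then $\mathcal L(Tz)\le\mathcal L(z)$. Equality implies $z\in\mathcal E_\lambda$ for the eigenvalue $\lambda=2/\mathcal L(z)$.*
2. *If $\mathcal L(z)=1$ and $z\ne0$, then $\|Tz\|<\|z\|$.*

*Proof.* Write $z_j=T^jz$, $\ell_j=\|z_j\|^2$, $h_j=h(z_j)\in(0,1]$ and $k_j=1-h_j$. The definition of $h$ gives $z_j^\top z_{j+1}=-k_j$. Set
$$Y_j=\frac{\ell_{j+1}+k_j^2}{h_j^2},\qquad \psi_j(y)=y^2Y_j-(1-y)^2.$$
The function $\psi_j$ increases strictly on $[0,1]$ from $-1$ to $Y_j$, and $\psi_j(h_j)=\ell_{j+1}$.

If $Y_0>\ell_0$, define $\mathcal L(z)$ as the root of $\psi_0(y)=\ell_0$ in $(0,1)$. Otherwise, set $\mathcal L(z)=1$. Strict monotonicity of $\psi_0$ makes $\mathcal L$ continuous. If $\mathcal L(z)=1$ and $z\ne0$, then $h_0<1$, so $\ell_1=\psi_0(h_0)<Y_0\le\ell_0$. This proves (2).

For (1), let $y=\mathcal L(z)<1$, which forces $z\neq0$. Substituting $\Lambda z_j=(z_j-z_{j+1})/h_j$ into $z_1^\top\Lambda z_0=z_0^\top\Lambda z_1$ gives $(k_0+\ell_1)/h_0=(k_0+z_0^\top z_2)/h_1$. Subtracting $k_0$ from both sides yields
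$$\frac{\ell_1+k_0^2}{h_0}=\frac{z_0^\top z_2+k_0k_1}{h_1}.\tag{14}$$
The Cauchy–Schwarz inequality for $(z_0,k_0)$ and $(z_2,k_1)$ now gives the first inequality in
$$Y_1\ \ge\ Y_0\,\frac{\ell_1+k_0^2}{\ell_0+k_0^2}\ \ge\ Y_0\,\frac{\ell_1+(1-y)^2}{\ell_0+(1-y)^2}\ =\ \frac{\ell_1+(1-y)^2}{y^2}.\tag{15}$$
The second inequality is equivalent to $(\ell_1-\ell_0)\big((1-y)^2-k_0^2\big)\ge0$. This holds because $\ell_1-\ell_0=\psi_0(h_0)-\psi_0(y)$, so both factors have the sign of $h_0-y$. Eq. (15) says that $\psi_1(y)\ge\ell_1$, and hence $\mathcal L(z_1)\le y$.

In the case of equality, $h_0=y$, $\ell_1=\ell_0$, and $(z_2,k_1)=x(z_0,k_0)$ for some $x>0$. Eq. (14) gives $h_1=xh_0$, so $1=h_1+k_1=x$. Therefore $(I-y\Lambda)^2z=z$. As $\Lambda$ is invertible, $\Lambda z=(2/y)z$. It follows that $z_1=-z$ and $\ell_0=k_0=1-y$. ∎

The next lemma transfers this monotonicity to perturbed orbits, using trapping regions in the manner of Conley (1978).

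**Lemma B.2.** *Let $\Lambda\succ0$ and $R,\delta>0$. There are $\delta_0>0$ and $J<\infty$ such that every sequence with $\|z_t\|\le R$ and $\|z_{t+1}-Tz_t\|\le\delta_0$ has at most $J$ terms at distance at least $\delta$ from $\mathcal E$.*

*Proof.* First assume $\Lambda\succ I$, and let $\mathcal B$ be the closed ball of radius $R$. Call a closed set $\mathcal Q$ a *trap* if $T(\mathcal Q\cap\mathcal B)\subset\operatorname{int}\mathcal Q$. By compactness, the sequence cannot leave a given trap when $\delta_0$ is small. Call $y\in(0,1)$ *regular* if $2/y$ is not an eigenvalue of $\Lambda$. By Lemma B.1, $\{\mathcal L\le y\}$ is a trap for regular $y$.

For each $z\in\mathcal B\setminus\mathcal E$, we construct a trap that excludes $z$ and contains $Tz$ in its interior.

- If $\mathcal L(Tz)<\mathcal L(z)$, take $\{\mathcal L\le y\}$ with a regular $y$ strictly between these values.
- Otherwise, $\mathcal L(z)=1$, and we can choose $R'$ with $\|Tz\|<R'<\|z\|$. The inequality $\|Tx\|<R'$ holds on $\{x:\mathcal L(x)=1,\ \|x\|\le R'\}$. By compactness, it holds on $\{x:\mathcal L(x)\ge y,\ \|x\|\le R'\}$ for some regular $y$. Take $\{\mathcal L\le y\}\cup\{x:\|x\|\le R'\}$.

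Thus each such $z$ has a neighborhood that the sequence visits at most once, provided $\delta_0$ is small. Finitely many of these neighborhoods cover $\{z\in\mathcal B:\operatorname{dist}(z,\mathcal E)\ge\delta\}$, which proves the claim for $\Lambda\succ I$.

In general, use coordinates $z^{(i)}$ in an eigenbasis with $\lambda_1\le\dots\le\lambda_s$. If $\lambda_i\le1$ and $\sum_{j<i}(z^{(j)})^2\le1/2$, then $c\le h(z)\lambda_i\le3/2$. In this case,
$$|z_{t+1}^{(i)}|\le(1-c)|z_t^{(i)}|+\delta_0.$$
By induction on $i$, all coordinates with $\lambda_i\le1$ remain $O(\delta_0)$ after $O(\ln(1/\delta_0))$ steps. Since $T$ is Lipschitz on $\mathcal B$, the other coordinates then follow the map for the restricted matrix with error $O(\delta_0)$. The first case applies to them with $\delta/2$ in place of $\delta$. ∎

## C Analysis of the Step Sizes

We show that, for each fixed $\delta>0$ and with probability $1-O(d^{-18})$, the first $N$ steps are typical and
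$$|\eta_t-\eta|\le\delta\quad\text{for all but }o(N)\text{ indices }t_0\le t<N.\tag{16}$$

### C.1 Analysis for Sign-OPT and Prior-Sign-OPT

For Sign-OPT, $\eta_t=(1+o(1))/(u^\top Du)=1+o(1)$. For Prior-Sign-OPT, Lemma A.2 gives $\|a\|_1=O(\beta)$, so Eq. (11) gives $\eta_t=1+o(1)$. This proves Eq. (16) for both methods. Theorem 3.2 for Sign-OPT follows from $\gamma=\chi$ and Eq. (7).

### C.2 Analysis for Gated-Prior-OPT

Prior-OPT has $\gamma^2=(\|a\|^2+\beta^2)/\|G\|^2$. The gated estimator has the same value when $\|a\|>\beta$, and has $\beta^2/\|G\|^2$ otherwise. This proves the first claim of Theorem 3.5.

When $\|a\|\le\beta$, we have $\eta_t=1+o(1)$ and $z_{t+1}=z_t+o(1)$. When $\|a\|>\beta$, we have $\|z_t\|\ge1-o(1)$, and Eq. (13) applies. In the latter case, $E_\infty(z)=z^\top\Lambda_\infty^{-1}z$ satisfies
$$E_\infty(Tz)-E_\infty(z)=-h(z)\big(\|z\|^2-1+h(z)\big)\le-c.$$
The bounded sequence $E_\infty(z_t)$ thus falls by a constant at each step that uses the priors, and changes by $o(1)$ at every other step. Only $o(N)$ steps can use the priors, which proves Eq. (16) with $\eta=1$.

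### C.3 Analysis for Prior-OPT

Fix a small $\delta_1>0$. By Eq. (13) and Lemma B.2, all but a bounded number of the $z_t$ lie within $\delta_1$ of $\mathcal E$. If $r\le2$, then $\mathcal E=\{0\}$.

Suppose $r>2$, and let $\mathcal V$ be the $\delta_1$-neighborhood of $\mathcal E\setminus\mathcal E_r$. On $\mathcal V$, we have $rh(z)\ge2+c$. We show that the random directions expel the process from $\mathcal V$, in the spirit of Pemantle (1990).

Let $P=\operatorname{diag}(I_s,\varepsilon I_n)$. The matrix $PH$ is similar to $P^{1/2}HP^{1/2}=\operatorname{diag}(\Lambda,0)+O(\sqrt\varepsilon)$. It therefore has a real unit eigenvector $\phi=(\phi_S,\phi_\perp)$ with eigenvalue $\tilde r\to r$.

Put $y=B\phi_S+D\phi_\perp$. The eigenvalue equation gives $\tilde r\phi_\perp=\varepsilon y$. Hence $\|\phi_S\|\to1$ and $\|B\phi_S\|\le(1+O(\varepsilon))\|y\|$. By condition (d), $\|y\|\ge1/(2d)$.

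Since $v=PG+\|b\|(\chi u-\varepsilon\bar b)$, Eq. (6) gives
$$\phi^\top G'=(1-\eta_t\tilde r)\,\phi^\top G-\eta_t\|b\|\,y^\top(\chi u-\varepsilon\bar b)+O(\omega\|G\|).$$
Define $X_t=\sqrt{n/\varepsilon}\;\phi^\top G_t/(\|y\|\|w_t\|)$, and let $\zeta_t$ be the variable of Lemma A.1(2) for $\bar y$. For $t\ge t_0$ and as long as all steps are typical, $|X_t|\le d^2$. If also $z_t\in\mathcal V$, Eqs. (12) and (13) give
$$|X_{t+1}|\ge(1+c)|X_t|-C(1+|\zeta_t|),\qquad |X_{t+1}|\ge c|\zeta_t|-C(1+|X_t|).\tag{17}$$

Choose $L=O(\ln d)$ with $(1+c)^L\ge d^2$. Let $\mathcal S_t$ be the event that all steps through $t+L$ are typical and $z_t,\dots,z_{t+L}\in\mathcal V$. On $\mathcal S_t$, iterating the first inequality backwards gives, for $j\in\{t,t+1\}$,
$$|X_j|\le\Xi_j:=1+C\sum_{i=0}^{L-1}(1+c)^{-i}(1+|\zeta_{j+i}|).$$
By Lemma A.1(2), $\mathbb E[\Xi_j\mid\mathcal F_j]\le C_1$ for a constant $C_1$. There are two cases.

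- If $|X_t|\ge2C_1$, Markov's inequality gives $\Pr(\mathcal S_t\mid\mathcal F_t)\le1/2$.
- If $|X_t|<2C_1$, choose a constant $L_0$ such that $|\zeta_t|\ge L_0$ forces $|X_{t+1}|\ge2C_1$ in Eq. (17). The event $\{|\zeta_t|\ge L_0,\ \Xi_{t+1}<2C_1\}$ is disjoint from $\mathcal S_t$. Its conditional probability is bounded below by Lemma A.1(2) and Markov's inequality.

Thus $\Pr(\mathcal S_t\mid\mathcal F_t)\le1-c$. Apply this to $O(\ln d)$ consecutive disjoint windows, and take a union bound over $t<N$. With probability $1-O(d^{-18})$, no stay in $\mathcal V$ lasts more than $C\ln^2d$ steps.

The compact sets $\mathcal E_r$ and $\mathcal E\setminus\mathcal E_r$ are disjoint and invariant under $T$. For small $\delta_1$, the process therefore cannot jump from $\mathcal V$ to the $\delta_1$-neighborhood of $\mathcal E_r$. Every completed stay is followed by one of the boundedly many exceptional terms of Lemma B.2. Hence all but $C\ln^2d$ terms lie within $\delta_1$ of $\mathcal E_r$.

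For every $r$, we conclude that $\eta_t=\eta+O(\delta_1)$ and $\|z_t\|^2=1-\eta+O(\delta_1)$ at all but $C\ln^2d$ steps. Eq. (12) gives
$$\sum_i\alpha_i^2=\varepsilon\big(\|z_t\|^2+o(1)\big),\qquad \gamma^2=\varepsilon\big(1+\|z_t\|^2+o(1)\big).$$
By Eq. (7), the decrease in $g$ is $(1+o(1))\eta_t\gamma^2\|G\|^2/2$. Taking $\delta_1$ small proves Theorem 3.2 and Eq. (16). ∎

## D Derivation of the Convergence Rates

### D.1 Proof of Proposition 3.3

Let $I(\eta,y)$ be the integral in Eq. (4), which is increasing in $y$. Recall that $\int\lambda\,d\nu=1$. At $y=\mu\eta(2-\eta)$, we have $2\eta\lambda-y\ge\eta^2\lambda$, so $I\le1$. This gives the lower bound. The upper bound and the formula for a point mass follow directly from Eq. (4).

By the Cauchy–Schwarz inequality for the probability measure $\lambda\,d\nu$,
$$\frac{\partial}{\partial\eta}\frac{\eta^2}{I(\eta,y)}=\frac{2\int\lambda^3(2\eta\lambda-y)^{-2}d\nu}{\big(\int\lambda^2(2\eta\lambda-y)^{-1}d\nu\big)^2}\ge2.$$
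For $\eta_0<\eta\le1$ and $y<\rho(\eta_0)$, it follows that
$$I(\eta,y)\le\frac{\eta^2}{\eta_0^2+2(\eta-\eta_0)}<1.$$
The function $I(\eta,\cdot)$ is continuous at $\rho(\eta_0)<2\eta\mu$, so $\rho(\eta)>\rho(\eta_0)$. ∎

### D.2 Proof of Theorems 3.4 and 3.5

**Two weighted norms.** Fix $0<\rho_-<\rho(\eta)<\rho_+$ with $\rho_+\ne2\eta\mu$. For a small constant $\iota>0$, define
$$F_\pm(\lambda)=\frac1{\max\{2\eta\lambda-\rho_\pm,\ \iota\}},\qquad I_\pm=\eta^2\int\lambda^2F_\pm\,d\nu,\qquad W_\pm=F_\pm(M).$$
We can choose $\iota<2\eta\mu-\rho_-$ so that $I_-\le1\le I_+$. The first inequality follows from Eq. (4), as does the second when $\rho_+<2\eta\mu$. When $\rho_+>2\eta\mu$, the set $\{2\eta\lambda<\rho_+\}$ has positive $\nu$-measure, so $I_+\to\infty$ as $\iota\to0$.

By condition (b), $(2\eta\lambda-\rho_-)F_-=1$ on the spectrum of $M$ for large $d$. Also, $(2\eta\lambda-\rho_+)F_+\le1$ everywhere. Therefore,
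$$2\eta MW_--I_-I_n\succeq\rho_-W_-,\qquad 2\eta MW_+-I_+I_n\preceq\rho_+W_+.\tag{18}$$

**One block of $N$ steps.** Let $V_\pm=w^\top W_\pm w$, which is comparable to $\|w\|^2$. Work on the event of Eq. (16). For $t\ge t_0$, Eqs. (8) and (12) and typicality give
$$V_\pm-V_\pm'=\varepsilon\Big(2\eta_t\,w^\top MW_\pm w-(\eta_t/\eta)^2I_\pm\|w\|^2+o(\|w\|^2)\Big).$$
If $|\eta_t-\eta|\le\delta_1$, Eq. (18) implies
$$\ln(V_-/V_-')\ge\varepsilon(\rho_--C\delta_1),\qquad \ln(V_+/V_+')\le\varepsilon(\rho_++C\delta_1),$$
where $C$ does not depend on $\delta_1$. At the remaining $o(N)$ steps, both logarithms are $O(\varepsilon)$.

By Lemma A.2 and Eq. (7), the first $t_0=o(N)$ steps change $\ln\|G\|$ by $O(\ln d)=o(\varepsilon N)$. We choose $\rho_\pm$ close to $\rho(\eta)$, then $\delta_1$ small, and sum over the steps. With probability at least $1-d^{-10}$, from any starting point,
$$\left|\frac1{\varepsilon N}\ln\frac{\|G_0\|^2}{\|G_N\|^2}-\rho(\eta)\right|\le\frac\delta2.\tag{19}$$

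**Exceptional blocks.** We must rule out rare steps that land so close to $\theta^*$ that they alter the long-run rate. Consider any step, typical or not. Let $y$ be the tangent vector at $\theta$ for which $\theta-y$ is proportional to $\theta^*$, and split its rotated version as $y_S+y_\perp$.

Taylor's formula gives $G=Hy+O(\omega\|y\|)$ and
$$\|G'\|\ge c\|y-\eta^*v\|\ge c\|y_\perp-\tau u\|.$$
Since $b=By_S+Dy_\perp+O(\omega\|y\|)$, condition (d) gives $\|y_\perp\|+\|b\|\ge c\|G\|/d$.

Choose a unit vector $e\in S^\perp$ orthogonal to $y_\perp$ and $\bar b$. Taking the component along $e$, and separately the distance from $y_\perp$ to the line $\mathbb Ru$, gives
$$\|y_\perp-\tau u\|\ge\max\{\tau,\|y_\perp\|\}\,|e^\top u|.$$
As $\tau\ge c\chi\|b\|$, we obtain
$$c\,d^{-1}\chi\,|e^\top u|\le\|G'\|/\|G\|\le C.$$
By Lemma A.1(3), $G'\ne0$ almost surely, and $\ln(\|G'\|/\|G\|)$ has conditional second moment $O(\ln^2d)$.

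**The almost-sure rate.** Fix a large $d$, and let $\Delta_j=\ln(\|G_{jN}\|^2/\|G_{(j+1)N}\|^2)$. Minkowski's inequality gives $\mathbb E[\Delta_j^2\mid\mathcal F_{jN}]\le CN^2\ln^2d$. By the Cauchy–Schwarz inequality, the event on which Eq. (19) fails contributes $O(d^{-5}N\ln d)=o(\varepsilon N)$ to the conditional mean. Hence
$$\big|\mathbb E[\Delta_j\mid\mathcal F_{jN}]-\varepsilon N\rho(\eta)\big|\le\tfrac34\,\delta\varepsilon N.$$
The strong law for martingale differences with bounded second moments gives the same bound for all limit points of the averages of $\Delta_j$, almost surely. Eq. (7) transfers the bound to $g(\theta_t)-g^*$ at multiples of $N$, and monotonicity of $g(\theta_t)$ covers the other times. Since $\varepsilon\sim2q/(\pi d)$, this is the stated rate. We may assume $\delta<\rho(\eta)$, so it also gives $\theta_t\to\theta^*$. ∎

## E Proof of Corollary 4.1

Let $e$ be the random unit tangent direction and $\vartheta$ the rotation angle. The surrogate gradient at $\theta^*$ is
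$$R^\top\nabla g(R\theta^*)=\vartheta He+o(\vartheta)\qquad(\vartheta\to0).$$
For sufficiently small $\vartheta\neq0$, it is nonzero, and $p_1$ is within $1/d$ of $\pm\overline{He}$.

Concentration on the sphere and the Borel–Cantelli lemma give $e^\top H^je\to\nu_j$ almost surely for $j\le4$. Therefore $p_1^\top Hp_1\to\nu_3/\nu_2$, and
$$\operatorname{dist}(Hp_1,S)^2=p_1^\top H^2p_1-(p_1^\top Hp_1)^2\to\frac{\nu_4}{\nu_2}-\Big(\frac{\nu_3}{\nu_2}\Big)^2.$$
The limit is the variance of the law $\lambda^2d\nu/\nu_2$, which is positive because $\nu$ is not a point mass. Thus (c) and (d) hold. Finally, $\nu_1=1$ and $\nu_1\nu_3\ge\nu_2^2$ give $r\ge\nu_2=1+\operatorname{Var}(\nu)$. ∎
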